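# Confidence Sets for Image Segmentation: A Uniform Law for Active Mean Fields and the Rudin–Osher–Fatemi Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A segmentation is of limited use without a statement of how far it can be trusted. The Active Mean Fields (AMF) method obtains one from a single Rudin–Osher–Fatemi (ROF) denoising problem, but only as an approximation to a posterior. We show that the level sets of the ROF solution $u$ are confidence sets, in a sense that needs no prior. Let background and foreground have intensities 0 and 1, and let the noise be additive, centered, integrable and stationary. At a point drawn from the blur profile of a long straight edge, $u$ converges in law to $U+N$. Here $U$ is uniform on $[0,1]$ and $N$ is an independent value of denoised pure noise. This holds in every dimension, for every such noise and every regularization weight $\lambda$. On a $C^2$ boundary with curvature $H$, as the blur vanishes and the noise becomes negligible in homogeneous regions, $\{u>t\}$ misses an edge point with probability $t+\lambda H$, for $t$ in an explicit interval. This limit holds weakly along the boundary, and pointwise for isotropic noise and blur. We also bound the miss probability in finite samples by $t$ plus explicit size and noise terms. The bounds for pixels and patches extend to independent pixels with any two known, distinct, mutually absolutely continuous class distributions. The guarantees concern single points and fractions of the boundary, not simultaneous containment of the whole object.

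## 1. Introduction

Length-regularized segmentation methods return a contour, but no error rate for it. An error rate matters whenever the contour is acted upon. A margin drawn around a tumor, for example, should contain a known fraction of the tumor's surface.

Niethammer, Pohl, Janoos and Wells [1] approached this problem with the AMF model. They approximate the label posterior by the sigmoid of an ROF solution [2]. They also observe that the zero level set of this solution is the Chan–Vese segmentation [3], and that the other level sets correspond to area penalties. This article determines how often each level set misses the true boundary. To leading order the answer is linear in the level, and it does not depend on the law of the noise.

### 1.1. Motivations

The probabilities produced by AMF rest on a length prior, a factorized approximation and a linearization. None of these steps controls the error on a fixed true image. One might expect such control to require the distribution of the estimated boundary's displacement, which depends on the strength, tails and correlations of the noise.

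It does not. The noise determines how far apart the level lines are, but the rank of the true boundary among them is distribution-free.

### 1.2. Contributions

For additive, centered, integrable noise and intensities 0 and 1, this article proves the following.

- **An exact law on straight edges.** For every stationary noise and every $\lambda>0$, the ROF value at a random point of a blurred straight edge converges in law to $U+N$ as the image grows (Theorem 3.1).
- **A law on curved edges.** For $C^2$ boundaries, vanishing blur and stationary noise that is negligible in homogeneous regions, the miss probability at intermediate levels $t$ converges weakly to $t+\lambda H$. Under isotropy it converges pointwise. For finely smoothed white noise in dimensions two and three, the limit holds at a deterministic boundary point (Theorem 3.2).
- **Finite-sample coverage.** For patches, pixels and points with enough foreground behind them, the miss probability is at most $t$ plus explicit error terms (Theorem 4.1). The patch bound requires no smoothness of the boundary. Under finite-range dependence it holds with high probability in a single image (Corollary 4.2).
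- **General likelihoods.** For independent pixels with known, distinct, mutually absolutely continuous class distributions, a lossless rescaling of the log-likelihood ratio makes the noise exactly additive (Proposition 4.4). The patch and pixel bounds then apply.

### 1.3. Background

The level sets of an ROF solution solve binary segmentation problems [4]. This fact underlies AMF and its discrete relative [5]. It has been used to prove that level lines converge as the noise tends to zero [6]. Statistical analyses of total variation (TV) denoising bound the size of the error [7, 8, 9], and work on curves in random potentials bounds the size of interface fluctuations [10]. We are not aware of an earlier identification of the law of the ROF solution on an edge in dimension two or more.

Confidence sets for boundaries have been built from Gaussian approximations of smoothed or averaged data [11, 12]. These methods calibrate the noise explicitly. Bayesian boundary models have known contraction rates [13]. Conformal and binning methods give finite-sample guarantees from a calibration set with ground truth [14, 15]. The results below use one image and no calibration set.

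In one dimension the phenomenon has classical roots. The maxima of two independent Brownian motions with drifts $-t$ and $-(1-t)$ are exponential, and the second is the larger with probability $t$. Related results are the ballot theorems for stationary processes [16] and the limit theory of monotone regression at a jump [17]. These rely on the ordering of the line.

The idea used here is closer to the wall theorem of statistical mechanics, which equates the density at a wall with the bulk pressure by displacing the wall [18]. One step also imitates the formula for the entropy of a random field in terms of its lexicographic past. The rescaling of likelihoods uses the recursion by which Awan and Vadhan construct canonical noise distributions [19].

### 1.4. Sweeping Approach

We move an edge across a window and follow the expected optimal value of the level-$t$ segmentation problem. This value grows at a rate equal to the probability that the segmentation covers the edge. By stationarity, that rate does not depend on the position of the edge, apart from effects of the window frame. The total growth is known: a window of background is worth about 0, and a window of foreground about $1-t$ per unit volume. The coverage probability is therefore about $1-t$. A comparison principle turns this argument into inequalities that hold in finite windows.

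> In summary, scale the two classes to 0 and 1 and solve one ROF problem. Under the hypotheses of Theorem 4.1, and up to its error terms, $\{u>\alpha\}$ contains a given foreground point with probability at least $1-\alpha$. Likewise, $\{u\ge 1-\alpha\}$ contains a given background point with probability at most $\alpha$.

### 1.5. Structure of the Article

Section 2 sets up the model and the sweeping argument. Section 3 gives the uniform law. Section 4 derives the confidence statements and relates them to AMF. Section 5 concludes, and the appendix contains the proof for curved edges.

## 2. Sweeping an Edge Through the Noise

We write $|A|$ for volume and $L(A)$ for perimeter in $\mathbb R^d$. Sets are identified up to null sets, and $B_r(x)$ is an open ball.

### 2.1. Observation Model

Let $\mathcal X\subset\mathbb R^d$ be a bounded Lipschitz domain. We observe
$$y=f+\xi ,$$
where $f:\mathcal X\to[0,1]$ is deterministic. The noise $\xi$ is a measurable random field on $\mathbb R^d$ with locally bounded paths, $\mathbb E\xi(x)=0$ and $\sup_x\mathbb E|\xi(x)|<\infty$.

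An isometry $T$ is a *symmetry* if $\xi\circ T$ has the law of $\xi$. The noise is *stationary* if all translations are symmetries, and *isotropic* if all isometries are.

For $\lambda>0$, the ROF solution is
$$u=\operatorname*{argmin}_w\ \frac12\int_{\mathcal X}(w-y)^2+\lambda\,\mathrm{TV}[w].$$
We use the following standard fact [4]. For every $t$, the set $\{u>t\}$ maximizes
$$E\mapsto\int_E(y-t)-\lambda L(E;\mathcal X),\tag{2.1}$$
where $L(E;\mathcal X)$ is the perimeter inside $\mathcal X$.

The function $1-u$ is the ROF solution for $(1-f)-\xi$. Every statement about the foreground therefore has a counterpart for the background. We call this *exchanging the labels*.

### 2.2. Local Segmentation Problem

Fix a level $t$ and a bounded measurable window $C$. For a bounded function $g$ on $C$, put
$$M(g)=\mathbb E\max_{A\subset C}\Big[\int_A(g+\xi-t)-\lambda L(A)\Big].$$
Maximizers exist by compactness. They are closed under intersection, because
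$$L(A\cap A')+L(A\cup A')\le L(A)+L(A').\tag{2.2}$$
A maximizer of least volume is thus the smallest one. We call it $A(g)$. It depends measurably on $\xi$, since for bounded $w\ge0$ the integral $\int_{A(g)}w$ is the left derivative of the maximum in direction $w$. Define
$$q_g(x)=\mathbb P(x\notin A(g)).$$

**Lemma 2.1.** *Let $T$ be a symmetry with $TC\Subset\mathcal X$ and $f\circ T\ge g$ on $C$. Then $\mathbb P(u(Tx)\le t)\le q_g(x)$ for almost every $x\in C$.*

*Proof.* Compute $A(g)$ with the noise $\xi\circ T$, which does not change its law, and let $A$ be its image under $T$. Then $A$ is the smallest maximizer in $TC$ for the data $y'=g\circ T^{-1}+\xi\le y$.

Let $E=\{u>t\}$. Comparing $E$ with $E\cup A$ in (2.1), and using (2.2) inside $\mathcal X$, gives
$$\int_{A\setminus E}(y'-t)\le\lambda\big[L(E\cup A;\mathcal X)-L(E;\mathcal X)\big]\le\lambda\big[L(A)-L(A\cap E)\big].$$
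So $A\cap E$ is also a maximizer for $y'$. Hence $A\subset E$. ∎

### 2.3. Sweeping Identity

**Lemma 2.2.** *For bounded $g$ and $g'$,*
$$M(g)-M(g')\le\int_C(g-g')(1-q_g).\tag{2.3}$$
*If $(g_\tau)_{a\le\tau\le b}$ is a family of bounded functions that is continuously differentiable in $L^1(C)$, then*
$$M(g_b)-M(g_a)=\int_a^b\!\int_C\partial_\tau g_\tau\,(1-q_{g_\tau})\,dx\,d\tau.\tag{2.4}$$

*Proof.* Using $A(g)$ as a competitor in the problem for $g'$ gives (2.3). The functional $M$ is 1-Lipschitz on $L^1(C)$, so $M(g_\tau)$ is absolutely continuous in $\tau$. At a point of differentiability, apply (2.3) with $g=g_\tau$ and $g'=g_{\tau\pm s}$, and let $s\downarrow0$. The two inequalities identify the derivative. ∎

### 2.4. Noise Term

The noise enters the estimates only through its effect on homogeneous regions. For $\mu>0$ define
$$\beta(\mu)=\sup_C\frac1{|C|}\,\mathbb E\sup_{A\subset C}\Big[\Big|\int_A\xi\Big|-\mu L(A)\Big],$$
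where $C$ ranges over bounded sets of positive volume.

For $t\ge0$ we have $M(0)\le\beta(\lambda)|C|$. The competitor $A=C$ gives $M(1)\ge(1-t)|C|-\lambda L(C)$. Summing (2.3) along a chain $0=g_0\le\dots\le g_k=1$ therefore yields
$$\sum_{j=1}^k\int_C(g_j-g_{j-1})\,q_{g_j}\le\big(t+\beta(\lambda)\big)|C|+\lambda L(C).\tag{2.5}$$

To bound $\beta$, let a bar denote averaging over balls of radius $R$. For every $R>0$,
$$\beta(\mu)\le\sup_x\mathbb E|\bar\xi(x)|+2\sup_x\mathbb E\big(|\xi(x)|-\mu/R\big)_+.\tag{2.6}$$
Indeed, write $\xi=\xi'+\xi''$, where $\xi'$ is $\xi$ truncated at $\pm\mu/R$. Then
$$\int_A\xi=\int_A\bar\xi+\int_A\big(\xi''-\overline{\xi''}\big)+\int\big(1_A-\overline{1_A}\big)\xi'.$$
The last term is at most $\mu L(A)$ in absolute value, because $\|1_A-\overline{1_A}\|_1\le RL(A)$. This proves (2.6).

For stationary ergodic noise, (2.6) and the mean ergodic theorem give $\beta(\mu)\to0$ as $\mu\to\infty$. For independent unit pixels of variance $s^2$, we obtain
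$$\beta(\mu)\le s|B_R|^{-1/2}+\frac{s^2R}{2\mu}.\tag{2.7}$$

## 3. The Uniform Law

We first treat straight edges, where no smallness of the noise is needed. We then add curvature.

### 3.1. Straight Edges

Let $f(x)=F(x_1)$, where $F$ is a distribution function whose density is continuous and supported in $[-h,h]$. The blur width $h$ may be arbitrarily small. On the domain $(-3\ell,3\ell)^d$, let $u_\ell$ and $u_\ell^0$ be the ROF solutions for $f+\xi$ and for $\xi$.

Independently of the noise, draw an edge point $X_\ell$. Its first coordinate has density $F'$, and its other coordinates are independent and uniform on $(-\ell,\ell)$. Also draw $X^0_\ell$ uniformly from $C_\ell=(-\ell,\ell)^d$.

**Theorem 3.1.** *Let $d\ge1$, $\lambda>0$, and let $\xi$ be stationary. As $\ell\to\infty$, $u^0_\ell(X^0_\ell)$ converges in law to a centered random variable $N$ with $\mathbb E|N|\le2\beta(\lambda)$. Moreover,*
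$$u_\ell(X_\ell)\ \Longrightarrow\ U+N,$$
*where $U$ is uniform on $[0,1]$ and independent of $N$.*

*Proof.* We first construct $N$. Put
$$\pi_\ell(s)=\frac1{|C_\ell|}\,\mathbb E\max_{A\subset C_\ell}\Big[\int_A(\xi-s)-\lambda L(A)\Big].$$
As a function of the window, the expected maximum is nonnegative, translation invariant and superadditive on disjoint sets. Packing a large cube with small ones shows that $\pi_\ell$ converges to $\pi=\sup_\ell\pi_\ell$.

The function $\pi$ is convex, and
$$(-s)_+\le\pi(s)\le\mathbb E(\xi(0)-s)_+ .$$
Thus $\pi(s)\to0$ as $s\to\infty$, and $\pi(s)+s\to0$ as $s\to-\infty$. It follows that $\pi(s)=\mathbb E(N-s)_+$ for a centered random variable $N$. In particular, $\mathbb E|N|=2\pi(0)\le2\beta(\lambda)$.

Replacing $A$ by $C_\ell\setminus A$ changes the perimeter by at most $L(C_\ell)=o(|C_\ell|)$. The limit function for $-\xi$ is therefore $\pi(-s)-s=\mathbb E(-N-s)_+$. So $-\xi$ corresponds to $-N$.

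Next we identify $N$. Lemma 2.1 and (2.3), with $g=0$ and $g'=-a<0$, give
$$\mathbb P\big(u^0_\ell(X^0_\ell)>t\big)\ge\frac{\pi_\ell(t)-\pi_\ell(t+a)}a .$$
Letting $\ell\to\infty$ and then $a\downarrow0$, the lower limit of the left side is at least $\mathbb P(N>t)$. The same argument for $-\xi$ bounds the lower limit of $\mathbb P(u^0_\ell(X^0_\ell)<t)$ from below by $\mathbb P(N<t)$. This proves the first convergence.

Finally, let $\ell>h$ and sweep the edge through $C_\ell$ by
$$g_\tau(x)=F(x_1+\tau),\qquad|\tau|\le\ell+h.$$
This family runs from 0 to 1. Apply (2.4), and then Lemma 2.1 with the translation by $\tau e_1$:
$$\begin{aligned}
\pi_\ell(t-1)-\pi_\ell(t)&\le\frac1{|C_\ell|}\int_{C_\ell}\int F'(x_1+\tau)\,\mathbb P\big(u_\ell(x+\tau e_1)>t\big)\,d\tau\,dx\\
&=\mathbb P\big(u_\ell(X_\ell)>t\big).
\end{aligned}$$
The left side tends to
$$\int_{t-1}^t\mathbb P(N>s)\,ds=\mathbb P(U+N>t).$$
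Exchange the labels and reflect the first coordinate. The reflection preserves $C_\ell$, so
$$\liminf_\ell\mathbb P\big(u_\ell(X_\ell)<t\big)\ge\mathbb P(U-N>1-t)=\mathbb P(U+N<t).$$
The two bounds give the second convergence. ∎

Without noise, $u_\ell(X_\ell)$ is asymptotically uniform simply because $F$ is a distribution function. Strong noise displaces the level lines by many blur widths, so that the position of $X_\ell$ within the profile no longer matters. The theorem says that the same variable $U$ appears in both cases.

### 3.2. Curved Edges

Let $d\ge2$. Let $S$ be an open set whose boundary is a compact $C^2$ hypersurface, with an inner and an outer tangent ball of radius $r$ at each point. Assume that the $r$-neighborhood of $\partial S$ lies in $\mathcal X$. Let $H$ be the sum of the principal curvatures, taken positive for a ball.

Let $K_n$ be smooth probability densities supported in $B_{h_n}(0)$, where $h_n\to0$ at any rate. Let $u_n$ be the ROF solution for
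$$y_n=K_n*1_S+\xi_n,$$
with $\lambda$ fixed. Write $\beta_n$ for the noise term of $\xi_n$. For $z\in\partial S$ put
$$p_n(z)=\mathbb P\big(u_n(z+Y_n)\le t\big),$$
where $Y_n$ has density $K_n$ and is independent of the noise.

**Theorem 3.2.** *Suppose that each $\xi_n$ is stationary and that $\beta_n(\mu)\to0$ for every $\mu>0$. Let*
$$5d\lambda/r<t<1-5d\lambda/r .$$

*(a) For every continuous function $w$ on $\partial S$,*
$$\int_{\partial S}w\,p_n\ \longrightarrow\ \int_{\partial S}w\,(t+\lambda H).$$

*(b) If each $\xi_n$ is isotropic and each $K_n$ is radial, then $p_n(z)\to t+\lambda H(z)$ for every $z\in\partial S$.*

*(c) Let $d\in\{2,3\}$ and $y_n=K_n*(1_S+\varepsilon_n\dot W)$, where $\dot W$ is Gaussian white noise and $\varepsilon_n\to0$. Let $K_n$ be a fixed radial kernel rescaled to width $h_n=\varepsilon_n^\gamma$, where*
$$\frac4{d+1}<\gamma<\frac{2(d+2)}{d^2}.$$
*Then the hypotheses on the noise hold, and for every $z\in\partial S$,*
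$$\mathbb P\big(u_n(z)\le t\big)\to t+\lambda H(z).$$

The proof is in the appendix. Part (a) covers $\xi_n(x)=\xi(nx)$ for every stationary ergodic $\xi$, since then $\beta_n(\mu)=\beta(n\mu)$. In (c) the point $z$ is deterministic, so the uniform variable is produced by the noise alone.

The Euler–Lagrange equation shared by AMF and ROF reads $u=y-\lambda H$, with $H$ the curvature of the level set. Theorem 3.2 says that on the true boundary, and within the stated range of levels, this equation holds in distribution with the data replaced by $U$.

## 4. Connections to Confidence Sets and AMF

This section gives bounds for a fixed image and a fixed noise level. It then relates them to the likelihoods used by AMF.

### 4.1. Finite-Sample Coverage

**Theorem 4.1.** *Let $t\ge0$ and $\beta=\beta(\lambda)$.*

*(a) (Patches.) Suppose that translation by $v$ is a symmetry. Let $\Gamma$ have positive volume, and let the sets $\Gamma-jv$, $0\le j<k$, be disjoint with union $C$. If $f=1$ on $C$ and $C^*=\bigcup_{|j|<k}(\Gamma+jv)\Subset\mathcal X$, then*
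$$\frac{\mathbb E|\Gamma\cap\{u\le t\}|}{|\Gamma|}\le t+\lambda\frac{L(C)}{|C|}+\beta .$$

*(b) (Pixels.) Suppose that integer translations are symmetries, and let $Q_i$ be the unit pixel centered at $i\in\mathbb Z^d$. Let $m$ be a positive integer such that the pixels $Q_j$ with $|j-i|_\infty<m$ are compactly contained in $\mathcal X$. If, for some direction $\nu$, we have $f=1$ on those with $(j-i)\cdot\nu\le0$, then*
$$\mathbb E|Q_i\cap\{u\le t\}|\le t+\frac{2d\lambda}m+\beta .$$

*(c) (Points.) Suppose that $\xi$ is isotropic and $f=1$ on $B_r(c)$. Then for almost every $x\in B_r(c)$ with $B_r(x)\Subset\mathcal X$,*
$$\mathbb P(u(x)\le t)\le t+\frac{2d\lambda}r+\beta .$$

*Proof.* Each part applies (2.5) to a suitable chain.

(a) Let $g_j$ be the indicator of $\bigcup_{i=k-j}^{k-1}(\Gamma-iv)$, and let $T_j$ be the translation by $(k-j)v$. Then $T_j$ maps $\{g_j=1\}$ into $C$, maps $C$ into $C^*$, and maps the layer $\{g_j>g_{j-1}\}$ onto $\Gamma$. By Lemma 2.1, each of the $k$ terms in (2.5) is at least $\mathbb E|\Gamma\cap\{u\le t\}|$. Divide by $|C|=k|\Gamma|$.

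(b) Let $C$ be a cube of $m^d$ pixels. Switch its pixels on one at a time, in increasing order of the inner product of their centers with $\nu$. At each step, translate the newest pixel onto $Q_i$. All earlier pixels then land in $\{f=1\}$. So each of the $m^d$ terms in (2.5) is at least $\mathbb E|Q_i\cap\{u\le t\}|$. Finally, $L(C)/|C|=2d/m$.

(c) Let $x$ be a Lebesgue point of $p=\mathbb P(u(\cdot)\le t)$. Take $C=B_{r/2}(0)$, and let $g_j$ be the indicator of $B_{jr/(2k)}(0)$, where $r/(2k)<r-|x-c|$.

Given $w$ in the $j$th shell, choose an isometry $T$ with $Tw=x$ and with $T0$ on the ray from $x$ through $c$. Then $|T0-c|=\big||x-c|-|w|\big|$. Since
$$\frac{jr}{2k}\le\min\Big\{\frac r2,\ |w|+\frac r{2k}\Big\},$$
$T$ maps $\{g_j=1\}$ into $B_r(c)$. Also $TC\subset B_r(x)$.

Averaging Lemma 2.1 over small balls gives $p(x)\le q_{g_j}(w)$ at every Lebesgue point $w$ of $q_{g_j}$ in the shell. The left side of (2.5) is thus at least $p(x)|C|$, and $L(C)/|C|=2d/r$. ∎

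As an example of (a), let $\Gamma$ consist of the outermost foreground pixel in each of $m$ adjacent columns of a planar image. Suppose that the object extends $k$ pixels inward from them, and that their mean absolute difference in height is $s$. Then
$$\frac{L(C)}{|C|}\le\frac2m+\frac{2(1+s)}k,$$
however irregular the edge is.

Exchanging the labels bounds the probability that background lies in $\{u\ge1-t\}$.

### 4.2. Coverage in a Single Image

**Corollary 4.2.** *Let $\Gamma_1,\dots,\Gamma_n$ be disjoint patches of equal volume that satisfy Theorem 4.1(a) with right side at most $\alpha$. Suppose that they can be split into $\kappa$ groups such that, within each group, the restrictions of $\xi$ to the sets $C_i^*$ are independent. Then for $s>0$, with probability at least $1-e^{-2ns^2/\kappa}$, the set $\{u>t\}$ covers at least a fraction $1-\alpha-s$ of $\bigcup_i\Gamma_i$.*

*Proof.* For one patch, let $A_j$ be the set $A(g_j)$ from the proof of (a), computed with the noise $\xi\circ T_j$. The inclusion in Lemma 2.1 holds for every realization. It bounds the missed fraction of $\Gamma_i$ by
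$$W_i=\frac1{k|\Gamma_i|}\sum_{j=1}^k|\Gamma_i\setminus T_jA_j|\in[0,1].$$
This variable depends only on the noise in $C_i^*$, and $\mathbb EW_i\le\alpha$ by (2.5). Hölder's inequality across groups and Hoeffding's lemma within them give
$$\mathbb E\exp\Big(a\sum_i(W_i-\mathbb EW_i)\Big)\le e^{\kappa na^2/8}.$$
Apply Markov's inequality with $a=4s/\kappa$. ∎

### 4.3. Behavior in Homogeneous Regions

Coverage alone could be achieved by an uninformative set. The next bound shows that errors are rare away from the edge.

**Proposition 4.3.** *Let $f=1$ on a ball $B\Subset\mathcal X$ of radius $\rho$. If $t<1-d\lambda/\rho$ and $0<\mu\le\lambda$, then*
$$\frac{\mathbb E|B\cap\{u\le t\}|}{|B|}\le\frac{\beta(\mu)+d\mu/\rho}{1-t-d\lambda/\rho}.$$

*Proof.* Take $C=B$ and $A=A(1)$. The divergence theorem gives $L(A)\ge d|A|/\rho$. Hence
$$\Big(1-t-\frac{d\lambda}\rho\Big)|B|\le M(1)\le\Big(1-t-\frac{d(\lambda-\mu)}\rho\Big)\mathbb E|A|+\beta(\mu)|B| .$$
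Rearranging bounds $\mathbb E|B\setminus A|$, and Lemma 2.1 finishes the proof. ∎

In the setting of Theorem 3.2, apply this to both labels with $\rho=r/2$, and let $n\to\infty$ and then $\mu\to0$. Every level set in the stated range converges to $S$ in expected volume, on compact sets farther than $r$ from the image frame. The band between two level sets thus shrinks to the boundary. By Theorem 3.2, its probability of containing an edge point still tends to the difference of the two levels.

### 4.4. Connection to AMF Likelihoods

AMF computes $\phi=\mathrm{ROF}(\psi)$ for the log-likelihood ratio $\psi$ and reports $\theta=1/(1+e^{-\phi})$. For Gaussian classes with means 0 and 1 and common variance $s^2$, we have $\psi=(y-\frac12)/s^2$. If the ROF weight for $\psi$ is $\lambda/s^2$, then
$$u=\frac12+s^2\ln\frac\theta{1-\theta}.$$
The AMF contours are then exactly the sets studied above. Their confidence levels are affine in $\phi$, whereas the reported probabilities are sigmoidal in $\phi$.

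For other likelihoods the noise in $\psi$ need not be additive. This can be repaired pixel by pixel.

**Proposition 4.4.** *Let the pixels be independent, with law $P_{z_i}$ for the true label $z_i\in\{0,1\}$. Let $P_0\ne P_1$ be mutually absolutely continuous. There is an increasing transformation $\psi\mapsto y^*$, depending only on $P_0,P_1$ and randomized only at atoms of $\psi$, such that*
$$y_i^*=z_i+\xi_i .$$
*The $\xi_i$ are independent, identically distributed and centered, with exponential tails. Moreover, $\psi_i$ can be recovered from $y_i^*$.*

*Proof.* Let $F_0$ be the distribution function of $\psi$ under $P_0$. Draw $V$ uniformly from $[F_0(\psi-),F_0(\psi)]$. Then $\psi=F_0^{-1}(V)$ almost surely, and $V$ is uniform under $P_0$.

Under $P_1$, the variable $V$ has density $\exp(F_0^{-1})$, which is positive, nondecreasing and nonconstant. Its distribution function $G$ is therefore a convex homeomorphism of $[0,1]$, with $a=2G(\frac12)<1$.

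Define $F$ on $[0,1]$ to be affine from $G(\frac12)$ to $\frac12$, and extend it to $\mathbb R$ by
$$F(s-1)=G(F(s)).$$
It is continuous and strictly increasing. By convexity,
$$G(v)\le av\quad(v\le\tfrac12),\qquad 1-G(v)\ge(2-a)(1-v)\quad(v\ge\tfrac12).$$
So $F$ is a distribution function with exponential tails. Let $m$ be its mean.

The variable $F^{-1}(V)$ has distribution function $F(s)$ under $P_0$ and $G(F(s))=F(s-1)$ under $P_1$. Put $y^*=F^{-1}(V)-m$, with independent randomization at each pixel. ∎

Regard $y^*$ as constant on each pixel, and extend the noise by independent pixels outside the image. Theorem 4.1(a) for integer $v$, Theorem 4.1(b) and Corollary 4.2 then apply to its ROF solution, with $\beta$ bounded by (2.7).

## 5. Conclusions

The level sets of an ROF solution have a sampling interpretation that follows from stationarity and the comparison principle. On a long straight edge, the denoised value is a uniform variable plus the noise that survives in homogeneous regions. When that residual noise is negligible, curvature shifts the law by $\lambda H$. One ROF solution therefore gives approximate confidence sets at all levels.

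The results assume known class intensities or likelihoods, and they are stated for the continuum TV. They do not guarantee that one level set contains the entire object. Simultaneous coverage and more than two labels remain open. The latter will need a substitute for Lemma 2.1.

## Appendix: Proof of the Law on Curved Edges

We prove upper bounds for the probability of $u_n\le t$. Exchanging the labels replaces $t$ by $1-t$ and $H$ by $-H$, and bounds the probability of $u_n\ge t$. The two probabilities sum to at least 1, while the two limiting bounds sum to exactly 1. The upper bounds therefore suffice.

Let $\delta$ be the signed distance to $\partial S$, negative in $S$. It is $C^2$ on $\{|\delta|<r\}$, where its level sets have principal curvatures at most $1/(r-|\delta|)$ in absolute value. We use the window $C=\{|\delta|<3r/4\}$. All isometries below are close to the identity, so that $TC\Subset\mathcal X$.

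**A stable test set.** Let $\chi\ge0$ be smooth. For small $\eta>0$ put
$$\tilde\delta=\delta+\eta\chi,\qquad E_0=\{\delta>-r/2,\ \tilde\delta<0\}.$$
Define a vector field on $C$, extended by zero, by
$$\zeta=\Big(1-\frac{5|\tilde\delta|}r\Big)_+\frac{\nabla\tilde\delta}{|\nabla\tilde\delta|}-\Big(1-\frac{5|\delta+r/2|}r\Big)_+\nabla\delta .$$
For small $\eta$ the two terms have disjoint supports inside $C$. The field is Lipschitz, satisfies $|\zeta|\le1$, and equals the outer normal on $\partial E_0$. Also
$$|\operatorname{div}\zeta|\le\frac5r+\frac{10(d-1)}{3r}+O(\eta)\le\frac{5d}r .$$
Hence, for every $A\subset C$,
$$L(A)\ge\int_A\operatorname{div}\zeta\ge L(E_0)-\frac{5d}r\,|A\triangle E_0| .$$
By the assumption on $t$, the set $E_0$ therefore maximizes $\int_A(1_{E_0}-t)-(\lambda-\mu)L(A)$ whenever $0<\mu<\lambda$. It follows that
$$M(K_n*1_{E_0})\le(1-t)|E_0|-(\lambda-\mu)L(E_0)+\beta_n(\mu)|C|+\|K_n*1_{E_0}-1_{E_0}\|_1 .$$
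Letting $n\to\infty$ and then $\mu\to0$ gives
$$\limsup_nM(K_n*1_{E_0})\le(1-t)|E_0|-\lambda L(E_0).\tag{A.1}$$

**A short sweep.** Fix $z_0\in\partial S$, and let $e$ be the outer normal there. Let $\omega$ be smooth with $0\le\omega\le1$ and $\omega(z_0)=1$, supported in a small ball around $z_0$. For $0\le\tau\le\tau_0$, with $\tau_0$ small, put
$$E_\tau=(\mathrm{id}+\tau\omega e)(E_0),\qquad g_\tau=K_n*1_{E_\tau}.$$
The normal velocity $V_\tau$ of $\partial E_\tau$ is nonnegative. The function $\partial_\tau g_\tau$ is the convolution of $K_n$ with the surface measure of $\partial E_\tau$ weighted by $V_\tau$. For large $n$, (2.4) gives
$$\begin{aligned}
I_n&:=\int_0^{\tau_0}\!\!\int_{\partial E_\tau}V_\tau(w)\,\mathbb E\,q_{g_\tau}(w+Y_n)\,dw\,d\tau\\
&=|E_{\tau_0}|-|E_0|-M(g_{\tau_0})+M(g_0).
\end{aligned}$$
The competitor $E_{\tau_0}$ shows that $M(g_{\tau_0})\ge(1-t)|E_{\tau_0}|-\lambda L(E_{\tau_0})-o(1)$. Combining this with (A.1) and the first variations of volume and perimeter,
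$$\begin{aligned}
\limsup_nI_n&\le t\big(|E_{\tau_0}|-|E_0|\big)+\lambda\big(L(E_{\tau_0})-L(E_0)\big)\\
&=\tau_0\int_{\partial E_0}(t+\lambda H_{E_0})V_0+o(\tau_0).
\end{aligned}\tag{A.2}$$

**Proof of (a).** Choose $\rho_0$ so small that, in $B_{3\rho_0}(z_0)$, the set $S$ is a subgraph in direction $e$ and its outer normal $\nu$ satisfies $e\cdot\nu>0$. Let $\chi=0$ on $B_{\rho_0}(z_0)$ and $\chi=1$ outside $B_{2\rho_0}(z_0)$.

Then $E_0-se\subset S$ for $0\le s\le\min(\eta,\rho_0)$. For points of $E_0$ in $B_{2\rho_0}(z_0)$ this is the subgraph property. All other points of $E_0$ have $\delta<-\eta$. Since $0\le\omega\le1$, we conclude that $E_\tau-\tau e\subset S$ for small $\tau$.

For $\rho<\rho_0$ let $\Sigma=\partial S\cap\overline{B_\rho(z_0)}$. Take $\omega$ supported in $B_{\rho_0}(z_0)$ and equal to 1 near $\overline{B_\rho(z_0)}$. Then $\partial E_\tau$ contains $\Sigma+\tau e$, on which $V_\tau=e\cdot\nu$. Lemma 2.1, applied with the translation by $-\tau e$, gives
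$$p_n(z)\le\mathbb E\,q_{g_\tau}(z+\tau e+Y_n)\qquad(z\in\Sigma).$$
Thus $\tau_0\int_\Sigma p_n\,e\cdot\nu\le I_n$.

Divide (A.2) by $\tau_0$ and let $\tau_0\to0$. Then let $\omega$ decrease to the indicator of $\overline{B_\rho(z_0)}$. We obtain
$$\limsup_n\int_\Sigma p_n\,e\cdot\nu\le\int_\Sigma(t+\lambda H)\,e\cdot\nu .$$
This holds for every $z_0$ and all small $\rho$. By Lebesgue differentiation, every weak-$*$ limit point of $(p_n)$ in $L^\infty(\partial S)$ is at most $t+\lambda H$. Exchanging the labels proves (a).

**Proof of (b).** Now take $\chi(x)=|x-z_0|^2$, and put
$$S^\eta=\{\delta+\tfrac\eta2\chi\le0\}\subset S\cup\{z_0\}.$$
Let $w\in\partial E_\tau$ with $V_\tau(w)>0$. Let $T_w$ be the rigid motion that sends $w$ to $z_0$ and turns the normal at $w$ into $e$ by the smallest rotation. We claim that
$$T_wE_\tau\subset S^\eta\tag{A.3}$$
for all such $\tau$ and $w$, if first the support of $\omega$ and then $\tau_0$ are small enough.

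To see this, consider
$$G=\tilde\delta\circ(\mathrm{id}+\tau\omega e)^{-1}\circ T_w^{-1}.$$
With these choices, $G$ is arbitrarily close to $\tilde\delta$ in $C^2(\overline C)$. It satisfies $G(z_0)=0$ and $\nabla G(z_0)=ce$, with $c$ close to 1.

The function $G/c-(\delta+\frac\eta2\chi)$ thus vanishes to first order at $z_0$ and is $C^2$-close to $\frac\eta2|x-z_0|^2$. It is convex on a fixed ball around $z_0$ and positive on the rest of $\overline C$. So it is nonnegative on $\overline C$. Since $T_wE_\tau\subset C\cap\{G<0\}$, this proves (A.3).

Because $K_n$ is radial and $\xi_n$ is isotropic, (A.3) and Lemma 2.1 give $p_n(z_0)\le\mathbb E\,q_{g_\tau}(w+Y_n)$. Therefore
$$p_n(z_0)\le J_n:=\frac{I_n}{|E_{\tau_0}|-|E_0|}.$$
In (A.2), let $\tau_0\to0$, then shrink the support of $\omega$, and then let $\eta\to0$. Since $H_{E_0}(z_0)=H(z_0)+2(d-1)\eta$, for every $a>0$ these parameters can be fixed so that
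$$J_n\le t+\lambda H(z_0)+a\qquad\text{for all large }n.\tag{A.4}$$
This proves (b).

**Proof of (c).** The noise $\xi_n=\varepsilon_nK_n*\dot W$ is isotropic and Gaussian. Its standard deviation $s_n$ is proportional to $\varepsilon_nh_n^{-d/2}$. Apply (2.6) with $R=\mu/(s_n\ln(1/\varepsilon_n))$. The second term tends to zero by the Gaussian tail bound. The first is at most
$$\varepsilon_n|B_R|^{-1/2}=O\Big(\varepsilon_n^{\,1+d/2-\gamma d^2/4}\ln^{d/2}(1/\varepsilon_n)\Big),$$
which tends to zero by the upper bound on $\gamma$. So $\beta_n(\mu)\to0$.

For $d\le7$, the ROF solution of bounded, locally Hölder data is continuous in $\mathcal X$ [20]. The value $u_n(z_0)$ is therefore well defined.

Fix the parameters as in (A.4). The quantity $J_n$ is an average of values of the functions $q_{g_\tau}$. Hence there are $\tau$ and $w$ as in (A.3), and a Lebesgue point $x$ of $q_{g_\tau}$, with
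$$|x-w|\le h_n,\qquad q_{g_\tau}(x)\le J_n .$$
Let $T$ be $T_w$ followed by the translation that takes $T_wx$ to $z_0$. By (A.3),
$$TE_\tau\subset S_n':=S\cup\big(S^\eta+\overline{B_{h_n}(0)}\big).$$
Write $\mathbb P'$ for the law of the data when the object is $S'_n$. Average Lemma 2.1 over small balls around $x$. Continuity of the ROF solution and Fatou's lemma give
$$\mathbb P'\big(u_n(z_0)<t\big)\le J_n .$$

Every point of $S_n'\setminus S$ satisfies $0\le\delta\le h_n$ and lies within $\sqrt{2h_n/\eta}+h_n$ of $z_0$. By the lower bound on $\gamma$,
$$|S_n'\setminus S|=O\big(h_n^{(d+1)/2}\big)=o(\varepsilon_n^2).$$
The Kullback–Leibler divergence between the two white noise models is $|S_n'\setminus S|/(2\varepsilon_n^2)$. By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb P'$ tends to zero. Since $a$ was arbitrary,
$$\limsup_n\mathbb P\big(u_n(z_0)<t\big)\le t+\lambda H(z_0).$$
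Applying this at slightly larger levels replaces $<$ by $\le$. Exchanging the labels completes the proof. ∎
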